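# Multi-Mode Capacitated Lot Sizing of an Indivisible Product under Periodic Carbon Emission Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koca and Köksalan (2021) solve the capacitated multi-mode lot sizing problem with periodic carbon emission constraints in polynomial time for any fixed number of resources with time-invariant capacities, emissions, setup costs and unit costs. Their plans may divide a unit of the product between resources. We ask what happens when production quantities must be integer, and we determine the complexity for every fixed number of resources. In the same setting, where demands and holding costs may vary over time, the integer problem is polynomially solvable with two resources and NP-hard with three. Hardness holds even without setup costs and with a single positive demand, although the continuous problem is then a linear program. Two resources also give an NP-hard problem if their unit and setup costs vary over time. The algorithm is a dynamic program based on the continued fraction of the required green share. Its running time is polynomial, of high degree, in the binary size of the input.

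**Keywords:** Capacitated lot sizing, Periodic carbon emission constraints, Integer production, Continued fractions, Computational complexity

## 1 Introduction

A limit on the average emission per product forces a manufacturer to match the output of polluting resources with a proportional output of clean ones. For products such as engines or appliances, this has to be done in whole units. Classical single item lot sizing models can ignore the issue, because with fixed setups they are network flow problems and have integer optimal solutions. An emission constraint destroys this property.

Absi et al. (2013) introduce the periodic emission constraint and give a polynomial time algorithm for uncapacitated resources. Koca and Köksalan (2021, 2023) add capacities. Their problem, CLS-PC, is NP-hard when the number of resources is part of the input. For a fixed number of time-invariant resources, they reduce it to lot sizing with piecewise concave costs and a fixed number of breakpoints. Algorithms for such costs are given by Koca et al. (2014), by Ou (2017) in the piecewise linear case, and by Papadopoulos (2026). Mehiri et al. (2026) obtain polynomial algorithms for production bounds of bounded additive dimension. This line of work builds on the observation of Florian and Klein (1971) that all periods of a regeneration interval except one can produce at a breakpoint.

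The closest results involving rounding concern production in batches (Van Vyve, 2007; Akbalik and Rapine, 2012). If one unit in every $B$ must be green, for an integer $B$, the green premium acts as a fixed cost per batch of size $B$. Akbalik and Rapine (2012) solve the problem with batch costs, constant capacity and nonspeculative costs in $O(T^6)$ time, where $T$ is the number of periods. For a general green share, however, the steps of the cost function have unequal lengths, in a pattern whose period can be exponential in the input size. On the negative side, Chen et al. (2020) show that block-structured integer programs with three variables per block and large coefficients are NP-hard. Their reduction stores the instance in bounds that differ between blocks, which time-invariant resources do not permit.

In this paper, we ask whether the polynomial cases of CLS-PC remain polynomial for an indivisible product. We know of no earlier study of this question. Table 1 gives the answer.

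**Table 1:** Complexity with time-invariant capacities and emissions, and arbitrary demands and holding costs

| Resources | Unit and setup costs | Divisible product | Indivisible product |
|---|---|---|---|
| 2 | time-invariant | polynomial | polynomial (Theorem 4) |
| any fixed number $\ge3$ | time-invariant | polynomial | NP-hard, even without setups (Theorem 1) |
| 2 | time-dependent | polynomial | NP-hard (Theorem 2) |

Section 2 states the model and Section 3 proves the hardness results. Section 4 describes the optimal solutions for two resources, and Section 5 turns the description into an algorithm. Section 6 concludes.

## 2 Problem Definition and Formulation

There are $T$ periods and $M$ resources. Period $t$ has demand $d_t$ and unit holding cost $h_t$. Resource $m$ has capacity $C^m$, setup cost $f_t^m$ and unit cost $p_t^m$. Its unit emission minus the allowed average is $\bar e^m$. It is *green* if $\bar e^m\le0$ and *regular* otherwise. Demands and capacities are nonnegative integers, costs are nonnegative rationals, and emissions are rational. All data are written in binary.

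With production quantities $x_t^m$, setups $y_t^m$ and inventories $s_t$, the integer problem ICLS-PC is

$$
\begin{aligned}
\min\ &\sum_{t=1}^T\sum_{m=1}^M(f_t^my_t^m+p_t^mx_t^m)+\sum_{t=1}^Th_ts_t\\
\text{s.t. }\ &s_{t-1}+\sum_mx_t^m=d_t+s_t,\qquad \sum_m\bar e^mx_t^m\le0 &&\text{for all }t,\\
&x_t^m\le C^my_t^m,\qquad x_t^m\in\mathbb Z_+,\qquad y_t^m\in\{0,1\} &&\text{for all }m,t,\\
&s_0=0,\qquad s_t\ge0 &&\text{for all }t.
\end{aligned}
$$

Dropping the integrality of $x$ gives CLS-PC. We write $X_t=\sum_mx_t^m$, $P_t=X_1+\dots+X_t$ and $D_t=d_1+\dots+d_t$, so that $s_t=P_t-D_t$. *Time* $t$ is the end of period $t$. The interval $(t_1,t_2]$ consists of the periods $t_1+1,\dots,t_2$, and its *interior times* are $t_1+1,\dots,t_2-1$. It is a *regeneration interval* if $s_{t_1}=s_{t_2}=0$ and the inventory is positive at all interior times.

**Example 1.** Let $\bar e=(-2,1)$, $p=(4,0)$, $C=(10,10)$, $d=(2,2,2)$ and $h_t=1$, with no setup costs. One third of each lot must be green. The continuous optimum produces each demand when it occurs and costs 8. With whole units, these lots cost 12. The unique integer optimum has lots $(3,3,0)$ and costs 11. It has one regeneration interval, and neither positive lot is at a breakpoint of the continuous cost function.

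## 3 Complexity of the Problem

Both reductions use an emission ratio for which the integer hull of a single period has many vertices. Recurrences have served this purpose since Rubin (1970), and Lemma 1 is an instance of Klein's classical geometric description of continued fractions.

### 3.1 A Family of Emission Ratios

For integers $A\ge3$ and $K\ge2$, define

$$U_0=0,\quad U_1=1,\quad U_{k+1}=AU_k-U_{k-1},\qquad N=U_K,\quad \beta=U_{K-1}/N.$$

Induction gives $\beta U_k=U_{k-1}+U_{K-k}/N$. Hence

$$\lfloor\beta U_k\rfloor=U_{k-1},\qquad k=1,\dots,K.\tag{1}$$

Let $\rho_K=0$ and

$$\rho_k=\frac{U_{K-k}-U_{K-k-1}}{N(U_{k+1}-U_k)},\qquad k=0,\dots,K-1.$$

The differences $U_{k+1}-U_k$ increase strictly, so $1-\beta=\rho_0>\rho_1>\dots>\rho_K$. We denote fractional parts by braces.

**Lemma 1.** *Consider minimizing $\{\beta\varepsilon\}+\rho\varepsilon$ over the integers $\varepsilon\ge1$. If $\rho=\rho_k$ with $1\le k<K$, the minimizers are exactly $U_k$ and $U_{k+1}$. If $\rho_k<\rho<\rho_{k-1}$ with $1\le k\le K$, the only minimizer is $U_k$.*

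*Proof.* Let $v_k=(U_k,U_{K-k}/N)$. Each point $(\varepsilon,\{\beta\varepsilon\})$ lies in the lattice with basis $v_0=(0,1)$, $v_1=(1,\beta)$. As $v_{k+1}=Av_k-v_{k-1}$, any two consecutive vectors form a basis of this lattice. The cones spanned by these pairs cover the nonnegative quadrant. The point is therefore a nonnegative integer combination of two consecutive vectors, involving some $v_k$ with $k\ge1$.

The objective is linear in the point and positive on every $v_k$. So every minimizer is one of $U_1,\dots,U_K$. Passing from $U_k$ to $U_{k+1}$ changes the objective by $(U_{k+1}-U_k)(\rho-\rho_k)$, which gives both claims. □

We also use the numbers $V_k=U_{k+1}-U_{k-1}$ and $E_k=U_k+U_{k-1}$ for $k\ge1$.

**Property 1.** *Let $c_k$ be integers with $|c_k|\le A-2$. If $\sum_kc_kV_k=0$ or $\sum_kc_kE_k=0$, then all $c_k$ are zero.*

*Proof.* In both sequences, each term is at least $A-1$ times its predecessor. Hence it exceeds $A-2$ times the sum of all earlier terms. □

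### 3.2 Three Time-Invariant Resources

**Theorem 1.** *ICLS-PC is NP-hard with three resources, no setup costs, time-invariant unit costs $(1,0,0)$, time-dependent holding costs, and demand only in the last period.*

*Proof.* We reduce from Exact Cover (Garey and Johnson, 1979). Given nonempty sets $S_1,\dots,S_n\subseteq\{1,\dots,r\}$, the question is whether some of them partition $\{1,\dots,r\}$. The set system will be stored in one emission parameter. Put

$$A=3n+2,\qquad K=3nr+r+2,$$
$$J=\{nr+ir+\ell:\ 1\le i\le n,\ \ell\in S_i\},\qquad a=\sum_{j\in J}(V_j+V_{j+1}).$$

The resources have $\bar e=(-1,\beta,\beta+a)$ and $C=((a+2)N,\,N-1,\,N)$.

*A single period.* For $\lambda>0$, consider minimizing $x^1-\lambda R$ over the feasible production vectors, where $R=x^2+x^3$. For given $R$, the unique best choice is $x^3=\max\{0,R-N+1\}$ and $x^1=\lceil\beta R\rceil+ax^3$, which respects $C^1$. For $1\le k<K$ we define two types of periods.

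- *Type* $(\mathrm I,k)$ has $\lambda=\beta+\rho_k$. Since $\lambda<a$, a minimizer has $R\le N-1$. With $R=N-\varepsilon$, the objective is $\{\beta\varepsilon\}+\rho_k\varepsilon$ plus a constant. By Lemma 1 there are exactly two minimizers. By (1), their total quantities differ by $V_k$.
- *Type* $(\mathrm{II},k)$ has $\lambda=\beta+a+\rho_k$. Since $\lambda>1$, a minimizer has $R\ge N-1$. With $R=2N-\varepsilon$, the objective is again $\{\beta\varepsilon\}+\rho_k\varepsilon$ plus a constant. The total quantities of the two minimizers differ by $V_k+a(U_{k+1}-U_k)$.

Let $W_i$ be this difference for type $(\mathrm{II},ir)$. Choose $\zeta>1$ with $\zeta^2+\zeta^{-2}=A$. Then

$$V_j=\zeta^{2j}+\zeta^{-2j},\qquad U_{k+1}-U_k=\frac{\zeta^{2k+1}+\zeta^{-2k-1}}{\zeta+\zeta^{-1}}.$$

It follows that $(V_j+V_{j+1})(U_{k+1}-U_k)=V_{j+k+1}+V_{j-k}$ for $j>k$. Therefore

$$W_i=V_{ir}+\sum_{j\in J}\left(V_{j+ir+1}+V_{j-ir}\right).\tag{2}$$

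All indices in (2) lie between $1$ and $K-1$, and each occurs at most three times. Let $\Omega=\{nr+1,\dots,nr+r\}$. The indices $ir$ and $j+ir+1$ are outside $\Omega$. For $j=nr+i'r+\ell$, the index $j-ir$ is in $\Omega$ exactly when $i'=i$. Thus $V_{nr+\ell}$ occurs once in (2) if $\ell\in S_i$, and not at all otherwise.

*The instance.* Create one period of type $(\mathrm{II},ir)$ for each $i$, and $3n$ periods of type $(\mathrm I,k)$ for each $k\in\Omega'=\{1,\dots,K-1\}\setminus\Omega$. Give each period the price $\pi=\lambda/(1+\lambda)$ and order the periods by nondecreasing price. Set $h_t=\pi_{t+1}-\pi_t$ for $t<T$, and $h_T=0$. Let $d_T$ be the sum over all periods of the smaller minimizing quantity, plus

$$Z=\sum_{k\in\Omega}V_k+3n\sum_{k\in\Omega'}V_k.$$

All other demands are zero. The construction takes polynomial time.

The cost of a feasible solution equals

$$\pi_T(d_T+s_T)+\sum_t(1-\pi_t)\left[x_t^1-\lambda_t(x_t^2+x_t^3)\right].$$

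Setting $s_T=0$ and replacing each bracket by its minimum gives an explicit lower bound. This bound is attained if and only if the differences of some subset of the periods sum to $Z$.

Given an exact cover, select the corresponding $W_i$. Their sum has coefficient one at each index in $\Omega$, and at most $3n$ at each index in $\Omega'$. Periods of type I complete it to $Z$.

Conversely, suppose a subset sums to $Z$. Its coefficients differ from those of $Z$ by at most $3n=A-2$, so they agree by Property 1. The coefficients in $\Omega$ show that the selected sets form an exact cover. □

Adding resources of capacity zero extends the theorem to every fixed $M\ge3$.

### 3.3 Two Resources with Time-Dependent Costs

With two resources and a divisible product, the cost functions are concave between a fixed number of breakpoints determined by the capacities and emissions. The algorithm of Koca et al. (2014) therefore handles time-dependent costs as well. The integer problem behaves differently.

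**Theorem 2.** *ICLS-PC is NP-hard with two resources, time-invariant capacities and emissions, $h_t=1$ for all $t$, and time-dependent unit and setup costs.*

*Proof.* We reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979), with ground set $\{2,\dots,3r+1\}$ and $n\ge r$ triples. Put $A=4n+2$ and $T=9n$. Let $K$ be the least index with $E_K>T^2E_{3r+1}$, and write $E=E_K$. The resources have $\bar e=(-1,\beta)$ and $C=(2N,2N-1)$.

For $1\le k\le K$, let $\lambda_k=\beta+(\rho_{k-1}+\rho_k)/2<1$. By Lemma 1 and (1), the function $x^1-\lambda_kx^2$ has a unique feasible minimizer, with $x^2=2N-U_k$ and total quantity $2E-E_k$. Denote its minimum by $-\xi_k<0$. The penalty

$$\Psi=x^1-\lambda_kx^2+\xi_ky^2$$

is nonnegative, and it can vanish exactly for the total quantities $0$ and $2E-E_k$.

Let $G$ be $(4n+1)E$ times a common denominator of the $\lambda_k$. A period of *type* $k$ has costs $p^1=2G$, $p^2=(1-\lambda_k)G$, $f^1=0$ and $f^2=G\xi_k$. The total cost is then

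$$GD_T+G\Big(s_T+\sum_t\Psi_t\Big)+\sum_ts_t.$$

This is less than $GD_T+(4n+1)E$ if and only if all penalties vanish, $s_T=0$, and $\sum_ts_t<(4n+1)E$.

For each triple $\{k_1,k_2,k_3\}$, create a block of nine periods with types

$$K,\ 1,\ k_1,\ 1,\ k_2,\ 1,\ k_3,\ 1,\ K.$$

The *nominal demand* is $0$ in the first position of a block and $E$ in the others. Actual demands equal nominal demands, except that $d_2$ is reduced by

$$\omega=4(n-r)E_1+\sum_{k=2}^{3r+1}E_k\le TE_{3r+1}.$$

Consider a solution with zero penalties. A lot of type $K$ has size $E$. View a lot of type $k<K$ as a nominal lot $2E$ with a *shortfall* $E_k$. Let $\kappa_tE$ be the inventory computed from nominal lots and nominal demands, so that $\kappa_t$ is an integer.

Both $\omega$ and the total shortfall are less than $E$. Hence $s_T=0$ means that $\kappa_T=0$ and the total shortfall equals $\omega$. In that case $0\le s_t-\kappa_tE\le\omega<E/T$ for all $t$. Feasibility and the bound on $\sum_ts_t$ then become

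$$\kappa_t\ge0\ \text{ for all }t,\qquad \sum_t\kappa_t\le4n.$$

In positions 2 to 8 of a block, $\kappa$ changes by exactly one. Each of the position pairs $(1,2)$, $(3,4)$, $(5,6)$, $(7,8)$ therefore contributes at least one to the sum. So the conditions hold exactly when, in every block, $\kappa$ follows one of the patterns

$$0,1,0,1,0,1,0,1,0\qquad\text{or}\qquad1,0,1,0,1,0,1,0,0.$$

Both can be realized. Their shortfalls are $4E_1$ and $E_{k_1}+E_{k_2}+E_{k_3}$, respectively. By Property 1, the total is $\omega$ if and only if the blocks with the second pattern form an exact cover. □

**Remark 1.** *Both reductions use exponentially large numbers. For fixed $M$, dynamic programming over inventory levels is pseudo-polynomial, so neither problem is strongly NP-hard unless $\mathrm P=\mathrm{NP}$.*

## 4 ICLS-PC with Two Resources

From now on $M=2$ and the unit costs $p^1,p^2$ are time-invariant. Setup costs may depend on the period.

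We may require $s_T=0$. If $s_T>0$, one unit can be removed from the last lot, choosing a regular unit if the lot has one.

### 4.1 The Production Cost Function

Number the resources so that $\bar e^1\le\bar e^2$.

**Case 1: $\bar e^1\ge0$, or $\bar e^2\le0$, or $p^1\le p^2$.** Under either of the first two conditions, the emission constraint is redundant once unusable resources are deleted. Otherwise the green resource is no more expensive and is filled first. The regular one can then add up to $\min\{C^2,\lfloor C^1|\bar e^1|/\bar e^2\rfloor\}$ units.

In each situation, the cost of an integer lot is the minimum of at most four affine functions, defined on time-invariant intervals with integer endpoints. The algorithm of Koca et al. (2014), which is polynomial for piecewise concave costs with a fixed number of time-invariant breakpoints, solves the continuous problem with these costs. Fixing the affine function used in each period leaves a network flow problem with integer data. This yields an integer optimum.

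**Case 2: $\bar e^1<0<\bar e^2$ and $c=p^1-p^2>0$.** The emission constraint reads $x_t^1\ge\alpha X_t$, where

$$\alpha=\frac{\bar e^2}{\bar e^2-\bar e^1}\in(0,1)$$

is the required green share. We subtract the constant $p^2D_T$ from the objective, so that green units cost $c$ and regular units are free. With both resources set up, a lot of size $X$ needs $\max\{\lceil\alpha X\rceil,X-C^2\}$ green units. Each period thus operates in one of the regimes of Table 2. A regime with an empty range is discarded.

**Table 2:** Regimes in Case 2

| Regime | Range of $X$ | Setup cost | Green units |
|---|---|---|---|
| idle | $\{0\}$ | $0$ | $X$ |
| green only | $[0,C^1]$ | $f_t^1$ | $X$ |
| regular at capacity | $[\lceil C^2/(1-\alpha)\rceil,\ C^1+C^2]$ | $f_t^1+f_t^2$ | $X-C^2$ |
| blend | $[0,\ \lfloor\min\{C^1/\alpha,\ C^2/(1-\alpha)\}\rfloor]$ | $f_t^1+f_t^2$ | $\lceil\alpha X\rceil$ |

We call the first three regimes *linear*. The *rounding loss* of a blend lot is $\varphi(X)=\lceil\alpha X\rceil-\alpha X$. The rest of the analysis concerns Case 2.

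### 4.2 Structural Properties of Optimal Solutions

A *plan* specifies a regime and an integer lot in its range for each period, with $s_t\ge0$ and $s_T=0$. Fix an optimal plan that minimizes $\sum_ts_t$ among the optimal plans. Its restriction to a regeneration interval has the same two properties for that interval. We therefore assume, until Section 5.2, that $(0,T]$ is a single regeneration interval.

A *delay* moves a positive number of units to a later period without changing any regime.

**Property 2.** *Every feasible delay strictly increases both the cost and the total number of green units.*

*Proof.* A delay lowers $\sum_ts_t$, so it must increase the cost. Setup and holding costs do not increase. □

Let $n_k/q_k$, $k=0,\dots,K$, be the convergents of the continued fraction of $\alpha$, from $0/1$ to $\alpha$. Put $\theta_k=|q_k\alpha-n_k|$, $\theta_{-1}=1$ and $q_{K+1}=\infty$. We use the following standard facts (Khinchin, 1964).

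- We have $1=q_0\le q_1<\dots<q_K$, $n_k\le q_k$ and $K=O(\log q_K)$.
- The errors $q_k\alpha-n_k$ alternate in sign, and $\theta_{-1}>\theta_0>\dots>\theta_K=0$.
- For $-1\le k<K$, every integer pair $(w,w')\ne(0,0)$ with $|w|<q_{k+1}$ satisfies

$$|\alpha w-w'|\ge\theta_k.\tag{3}$$

**Definition 1.** *Period $t$ is **$k$-inner** if $X_t-q_k$ and $X_t+q_k$ both lie in the range of its regime. It is **$k$-free** if, in addition, its regime is linear or $\varphi(X_t)\ge\theta_k$.*

Example 1 shows that the single fractional period property fails. The classical exchange argument still gives a version of it for each convergent.

**Lemma 2.** *If $t<t'$ are $k$-free, then $s_\nu<q_k$ for some $\nu$ with $t\le\nu<t'$.*

*Proof.* Otherwise $q_k$ units can be moved between the two periods in either direction. In a $k$-free blend period,

$$\lceil\alpha(X\pm q_k)\rceil\le\lceil\alpha X\rceil\pm n_k.$$

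All other cost changes are linear. So the cost changes of the two moves have a nonpositive sum. Moving production earlier cannot lower the cost, by optimality. Hence the delay does not raise it, contrary to Property 2. □

For $k=0$, Lemma 2 shows that at most one linear period has its lot strictly inside its range. If this period exists, we call it $t^*$, and we let $\sigma\ge1$ be the distance from $X_{t^*}$ to the nearer endpoint of its range.

Let $\mathcal B$ consist of the endpoints of all ranges and their negatives. Let $\mathcal B_j$ be the set of sums of at most $j$ elements of $\mathcal B$, with repetition. There are at most four positive endpoints, so $|\mathcal B_j|=O(j^4)$. Sums and differences of sets are taken elementwise. Define

$$\mathcal A_t=\{D_0,\dots,D_T\}+\mathcal B_{2T-t},\qquad \mathcal A=\mathcal A_0.$$

In the continuous problem, sets of this form contain the optimal cumulative production (see Mehiri et al., 2026). Here we measure the distance from them.

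**Definition 2.** *The **height** of time $t$ is $z_t=\operatorname{dist}(P_t,\mathcal A_t)$.*

Since $D_t\in\mathcal A_t$, we have $z_t\le s_t$. A lot that is not $k$-inner is within $q_k$ of $\mathcal B$. Therefore

$$z_\tau\le z_\nu+(\nu-\tau)q_k\quad\text{if }(\tau,\nu]\text{ has no $k$-inner period.}\tag{4}$$

The next lemma shows that a large height forces small rounding losses, with one exception caused by $t^*$.

**Lemma 3.** *Let $0\le k\le K$ and $z_\tau>Tq_k$. Then at least one of the following holds.*

*(a) Each blend period $t\in\{\tau,\tau+1\}$ has $\varphi(X_t)<\theta_{k-1}$.*

*(b) Period $t^*$ exists, $\tau<t^*$ and $q_k\le\sigma$. Moreover, $s_\nu\ge q_k$ and $z_\nu\ge z_\tau-Tq_k$ for all $\nu$ with $\tau\le\nu<t^*$.*

*Proof.* We have $0<\tau<T$ and $s_\tau\ge q_k$. Let $\nu'<\tau<\nu$ be the nearest times with inventory less than $q_k$.

The interval $(\tau,\nu]$ contains a $k$-inner period, since otherwise (4) gives $z_\tau\le Tq_k$. Let $t'$ be the first one. The interval $(\nu',\tau]$ also contains a $k$-inner period $t''$, since otherwise $P_\tau$ is within $Tq_k$ of $D_{\nu'}+\mathcal B_{\tau-\nu'}\subseteq\mathcal A_\tau$. The inventory is at least $q_k$ at all times from $t''$ to $t'-1$.

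If $t'$ is linear, then $t'=t^*$, and (b) follows from (4).

Suppose $t'$ is a blend period. Statement (a) is trivial for $k=0$. For $k\ge1$, write $\{k-1,k\}=\{i,j\}$ with $q_i\alpha\le n_i$ and $q_j\alpha\ge n_j$. Assume that a blend period $t\in\{\tau,\tau+1\}$ has $\varphi(X_t)\ge\theta_{k-1}$. Then $X_t>0$ and $t\le t'$.

- If $t<t'$ and $X_t<q_i$, delay the whole lot from $t$ to $t'$. The number of green units does not increase, because the ceiling function is subadditive.
- If $t<t'$ and $X_t\ge q_i$, delay $q_i$ units from $t$ to $t'$. Period $t$ saves at least $n_i$ green units because $\varphi(X_t)\ge\theta_i$. Period $t'$ needs at most $n_i$ more because $q_i\alpha\le n_i$.
- If $t=t'$, delay $q_j$ units from $t''$ to $t'$. Period $t''$ saves at least $n_j$ green units in any regime because $q_j\alpha\ge n_j$. Period $t'$ needs at most $n_j$ more because $\varphi(X_{t'})\ge\theta_j$.

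Each delay is feasible and contradicts Property 2. This proves (a). □

### 4.3 Candidate Production Quantities

We do not enumerate candidates for the inventories. Instead, we enumerate candidates for the total production of suitably chosen intervals.

Let $\|\cdot\|$ denote the distance to the nearest integer. For a finite set $\mathcal Y\subset\mathbb Z$, let $\Gamma(\mathcal Y)$ be the set of integers $w$ such that, for some $k\in\{-1,\dots,K-1\}$,

$$\operatorname{dist}(w,\mathcal Y)\le6Tq_{k+1}\quad\text{and}\quad\|\alpha w\|\le T\theta_k.\tag{5}$$

Taking $k=-1$ shows that $\mathcal Y\subseteq\Gamma(\mathcal Y)$.

**Property 3.** *The set $\Gamma(\mathcal Y)$ has $O(KT^2|\mathcal Y|)$ elements and can be listed in polynomial time.*

*Proof.* Fix $k$ and $Y\in\mathcal Y$. In the coordinates $(w,\alpha w-w')$, cover the region $|w-Y|\le6Tq_{k+1}$, $|\alpha w-w'|\le T\theta_k$ by $O(T^2)$ half-open cells with sides $q_{k+1}$ and $\theta_k$. By (3), each cell contains at most one integer pair $(w,w')$. It can be found in polynomial time by integer programming in two variables (Lenstra, 1983). □

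Consequently, the sets

$$\mathcal S=\mathcal A+\Gamma(\mathcal A-\mathcal A),\qquad \mathcal Q=\Gamma(\mathcal S-\mathcal S+\mathcal B_T)+\mathcal B_T$$

can be listed in polynomial time from the input alone. Note that $\mathcal A\subseteq\mathcal S-\mathcal S\subseteq\mathcal Q$ and $\mathcal B\subseteq\Gamma(\mathcal B)\subseteq\mathcal Q$.

**Definition 3.** *An interval that does not contain $t^*$ is **predictable** if its total production lies in $\mathcal Q$. An interval that contains $t^*$ is **predictable** if its total production is within $4T\sigma$ of $\mathcal Q$.*

**Lemma 4.** *Let $I=(t_1,t_2]$, $0\le k\le K$ and $z_{t_1},z_{t_2}\le4Tq_{k+1}$. Then $I$ is predictable in each of the following cases:*

*(i) $t^*\in I$ and $q_k\le\sigma$;*

*(ii) every blend period $t\in I$ has $\varphi(X_t)<\theta_{k-1}$.*

*Proof.* Take $t\in\{t_1,t_2\}$, and let $\nu'\le t\le\nu$ be the nearest times with inventory less than $q_k$. By Lemma 2, one of the possibly empty intervals $(\nu',t]$ and $(t,\nu]$ has no $k$-free period. Its $k$-inner periods are blend periods with $\varphi<\theta_k$, and its other lots are within $q_k$ of $\mathcal B$.

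Let $w$ be the total of its $k$-inner lots, taken with a minus sign if the interval is $(t,\nu]$. Then

$$\operatorname{dist}(P_t-w,\mathcal A)\le2Tq_k,\qquad\|\alpha w\|\le T\theta_k.$$

If $k=K$, then $w=0$. Otherwise, the bound on $z_t$ puts $w$ within $6Tq_{k+1}$ of $\mathcal A-\mathcal A$. In both cases $w\in\Gamma(\mathcal A-\mathcal A)$, so $P_t$ is within $2Tq_k$ of $\mathcal S$. Applying this at both endpoints gives

$$\operatorname{dist}(P_{t_2}-P_{t_1},\ \mathcal S-\mathcal S)\le4Tq_k.\tag{6}$$

This settles case (i).

In case (ii), we may therefore assume that $\sigma<q_k$ if $t^*\in I$. The linear lots of $I$ sum to an element of $\mathcal B_T$, up to an error of $\sigma$ if $t^*\in I$. By (6), the total $v$ of the blend lots is within $5Tq_k$ of $\mathcal S-\mathcal S+\mathcal B_T$. Also $\|\alpha v\|\le T\theta_{k-1}$. Condition (5) with index $k-1$ gives $v\in\Gamma(\mathcal S-\mathcal S+\mathcal B_T)$, and the claim follows. □

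A *splitting tree* has root $(0,T]$ and single periods as leaves. Each internal node $(t_1,t_2]$ has children $(t_1,t]$ and $(t,t_2]$ for some *split time* $t$. We construct one as a variant of the Cartesian tree (Vuillemin, 1980) of the heights.

**Theorem 3.** *There is a splitting tree in which every node is predictable, and in which $z_a\le2z_t$ whenever $t$ is the split time of a node and $a$ is the split time of one of its ancestors.*

*Proof.* For a node $I$ with at least two periods, let $\mu(I)$ be the least height of its interior times. Split it as follows.

1. If $t^*\in I$ and some interior time less than $t^*$ has height $\mu(I)$, split at the first interior time of height at most $2\mu(I)$.
2. Otherwise, split at any interior time of height $\mu(I)$.

Since $\mu$ does not decrease down the tree, the claim on split times follows. For the same reason, and because $z_0=z_T=0$, both endpoints of an internal node $I$ have height at most $2\mu(I)$.

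*Internal nodes.* If $\mu(I)<2T$, Lemma 4(ii) applies with $k=0$. Otherwise, let $k$ be the largest index with $2Tq_k\le\mu(I)$. The endpoints have height at most $4Tq_{k+1}$, and Lemma 3 applies at every interior time. If (a) holds at all of them, Lemma 4(ii) shows that $I$ is predictable. If (b) holds at some interior time $\tau$ and $t^*\in I$, Lemma 4(i) does.

It remains to exclude that (b) holds at $\tau$ while $t^*$ lies after $I$. Let $I'$ be the smallest ancestor of $I$ containing $t^*$, and let $a$ be its split time. Then $I$ lies in the left child of $I'$, and $\tau<a<t^*$. Rule 2 cannot split $I'$ at a time less than $t^*$, so rule 1 was used. Hence $z_\tau>2\mu(I')$, and some $\nu$ with $a\le\nu<t^*$ has $z_\nu=\mu(I')$. But (b) gives

$$z_\nu\ge z_\tau-Tq_k\ge z_\tau/2>\mu(I'),$$

a contradiction.

*Leaves.* A linear period is predictable by the definitions of $t^*$ and $\sigma$. So is a blend period whose lot is an endpoint of its range. Let $t$ be any other blend period. It is $0$-inner.

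Suppose $t$ is not $k$-free for any $k$. Take the largest $k$ for which it is $k$-inner. Then $\varphi(X_t)<\theta_k$, so $k<K$, and $X_t$ is within $q_{k+1}$ of $\mathcal B$. Thus $X_t\in\Gamma(\mathcal B)\subseteq\mathcal Q$.

Otherwise, take the least $k$ for which $t$ is $k$-free. Then $\theta_k\le\varphi(X_t)<\theta_{k-1}$. We claim that $z_{t-1},z_t\le Tq_{k+1}$. If not, then $k<K$, and Lemma 3 applies with index $k+1$ at time $t-1$ or $t$. Alternative (a) contradicts $\varphi(X_t)\ge\theta_k$. Under (b), the period $t^*>t$ is $k$-free and the inventory is at least $q_k$ from time $t$ to time $t^*-1$, contradicting Lemma 2. The claim holds, and Lemma 4(ii) completes the proof. □

## 5 A Dynamic Programming Algorithm for Two Resources

The algorithm searches over splitting trees. Exact totals of the intervals without $t^*$ determine the cost. Rounded lower bounds on cumulative production certify feasibility. The rounding is of the kind familiar from approximation schemes, but here it loses no optimality.

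### 5.1 Optimizing over One Regeneration Interval

Define

$$\mathcal F=\{i2^j:\ i,j\in\mathbb Z,\ |i|\le64T^2,\ 1\le2^j\le D_T+1\},\qquad\mathcal C=\mathcal Q+\mathcal F.$$

**Property 4.** *If an integer is within $\Delta\le4TD_T$ of $\mathcal Q$, rounding it down to $\mathcal C$ loses at most $\Delta/(32T^2)$.*

*Proof.* Write it as $Q+w$ with $Q\in\mathcal Q$ and $|w|\le\Delta$. Take the least $j\ge0$ with $|w|\le64T^22^j$, and round $w$ down to a multiple of $2^j$. The result lies in $\mathcal F$. There is no loss if $j=0$, and otherwise the loss is less than $2^j<|w|/(32T^2)$. □

We try the possibility that $t^*$ does not exist. We also try every choice of $t^*$, of a linear regime for it with range $[l,u]$, and of a power of two $g$ with $1\le g\le D_T$. The intended choice has $\sigma/2<g\le\sigma$.

Let $\gamma_t(X)$ be the least cost of a lot $X$ in period $t$ over all regimes, or $\infty$ if no range contains $X$. Put $H_t=h_t+\dots+h_T$. Let $\pi=c+H_{t^*}$, or $\pi=0$ if there is no $t^*$. Since the lots sum to $D_T$, the objective equals

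$$\sum_{t\ne t^*}\left[\gamma_t(X_t)+(H_t-\pi)X_t\right]\tag{7}$$

plus a constant that depends only on the choice being tried.

For $\lambda_1,\lambda_2,Q\in\mathcal C$, we define a value $F(t_1,t_2,\lambda_1,\lambda_2,Q)$. The labels $\lambda_1$ and $\lambda_2$ represent lower bounds on $P_{t_1}$ and $P_{t_2}$. The label $Q$ represents the total production of $(t_1,t_2]$, which is approximate if the interval contains $t^*$. For a single period,

$$F(t-1,t,\lambda_1,\lambda_2,Q)=\begin{cases}\gamma_t(Q)+(H_t-\pi)Q,&t\ne t^*,\\0,&t=t^*\text{ and }l+g/2\le Q\le u-g/2,\\\infty,&\text{otherwise.}\end{cases}$$

For a longer interval,

$$F(t_1,t_2,\lambda_1,\lambda_2,Q)=\min\big\{F(t_1,t,\lambda_1,\lambda,Q_1)+F(t,t_2,\lambda,\lambda_2,Q_2)\big\}.$$

The minimum is over $t_1<t<t_2$ and $\lambda,Q_1,Q_2\in\mathcal C$ satisfying

$$|Q_1+Q_2-Q|\le\begin{cases}g/(2T),&t^*\in(t_1,t_2],\\0,&\text{otherwise,}\end{cases}\tag{8}$$

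$$D_t\le\lambda\le\begin{cases}\lambda_2-Q_2,&t^*\in(t_1,t],\\\lambda_1+Q_1,&\text{otherwise.}\end{cases}\tag{9}$$

Condition (9) always uses a child that does not contain $t^*$. Let $F^*=F(0,T,0,D_T,D_T)$.

**Lemma 5.** *For every choice tried, a finite value $F^*$ yields a feasible plan for which (7) equals $F^*$.*

*Proof.* Tracing back the recursion gives a labelled splitting tree. For $t\ne t^*$, let $X_t$ be the label $Q$ of its leaf. Assign the remainder of $D_T$ to $t^*$, if present.

By (8), the label $Q$ is the true total at every node without $t^*$. On the path from the root to $t^*$, the error in $Q$ starts at zero and grows by at most $g/(2T)$ per step. Hence $X_{t^*}\in[l,u]$.

The labels $0$ and $D_T$ at the root equal $P_0$ and $P_T$. Induction down the tree with (9) gives $D_t\le\lambda\le P_t$ at every split time $t$. All inventories are therefore nonnegative. □

**Lemma 6.** *For the intended choice, $F^*$ is at most the value of (7) for the plan fixed in Section 4.2.*

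*Proof.* We label the tree of Theorem 3. Let $Q$ be the true total of each node, rounded down to $\mathcal C$. This is exact at the root and at nodes without $t^*$. At the other nodes, Property 4 bounds the loss by

$$\frac{4T\sigma}{32T^2}\le\frac{g}{4T}.$$

Thus (8) holds. The leaf condition at $t^*$ also holds, because $X_{t^*}$ is at distance at least $g$ from $l$ and $u$.

Choose the labels $\lambda$ from the root downwards, each time rounding the upper bound in (9) down to $\mathcal C$. We claim that at a node with split time $t$,

$$0\le P_t-\lambda\le\frac1{2T}\sum_az_a,\tag{10}$$

where $a$ ranges over the split times of the node and its ancestors. There are fewer than $T$ terms, each at most $2z_t$ by Theorem 3. So the right side is at most $z_t$.

The upper bound in (9) equals $P_t$ minus the error of one endpoint label. That endpoint is $0$, $T$ or the split time of an ancestor. By induction, its error is nonnegative and at most the right side of (10) without the term $a=t$. The upper bound is therefore within $2z_t$ of $\mathcal A\subseteq\mathcal Q$. By Property 4, rounding loses at most $2z_t/(32T^2)\le z_t/(2T)$. This proves (10).

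Finally, $\lambda\ge P_t-z_t\ge P_t-s_t=D_t$, so (9) holds. The labelled tree is admissible in the recursion, and its value is (7). □

### 5.2 Optimizing over the Planning Horizon

**Theorem 4.** *ICLS-PC with two resources and time-invariant capacities, emissions and unit costs can be solved in time polynomial in the binary size of the input. Demands, setup costs and holding costs may vary over time.*

*Proof.* Case 1 was settled in Section 4.1. In Case 2, apply Section 5.1 to every interval $(t_1,t_2]$, viewed as an instance with zero initial and final inventory. Keep the cheapest plan found, if any, and use its cost as the length of an arc from node $t_1$ to node $t_2$.

By Lemma 5, every path from $0$ to $T$ describes a feasible plan whose cost is the length of the path. If the instance is feasible, take an optimal plan with least total inventory. By Lemma 6, the path through its regeneration intervals has length at most the optimal cost. A shortest path is therefore optimal, and the instance is infeasible if no path exists.

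There are $O(T^2)$ intervals and $O(T\log(D_T+2))$ choices for each. One choice gives $O(T^2|\mathcal C|^3)$ states with $O(T|\mathcal C|^3)$ transitions each. By Property 3, $\mathcal C$ can be listed in polynomial time, and its size is polynomial in $T$, $K$ and $\log(D_T+2)$. Since $K=O(\log q_K)$ and all numbers have polynomial length, the running time is polynomial. □

## 6 Conclusion

We determined how indivisibility changes capacitated lot sizing with periodic carbon emission constraints. With time-invariant resources and arbitrary demands and holding costs, the continuous problem is polynomial for every fixed number of resources. The integer problem is polynomial for two resources and NP-hard from three on. Time-dependent production costs make it NP-hard already for two.

Three questions remain open. We have not tried to reduce the degree of the polynomial in Theorem 4, and a practical algorithm would need much smaller candidate sets. The reduction of Theorem 1 uses time-dependent holding costs, so it does not cover a fixed number $M\ge3$ of time-invariant resources with a constant holding cost. Finally, both reductions rely on capacities, which leaves open the integer version of the uncapacitated problem of Absi et al. (2013) with a fixed number $M\ge3$ of time-invariant resources.
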